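# Differentially Private $\ell_2$ Sketches under Continual Observation with Optimal Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A sketch of width $w$ estimates item frequencies to within $\sqrt{F_2/w}$, where $F_2$ is the second moment of the stream. When private estimates must be published after every arrival, existing sketches with this guarantee pay for the stream length $T$ three times. Their additive error, update time and memory all carry powers of $\log T$.

We give a pure $\varepsilon$-differentially private sketch for insertion-only streams. With failure probability $\beta$, its additive error is $O(\varepsilon^{-1}(\log^2(w/\varepsilon)+\log(1/\beta)))$, however long the stream is. For $\varepsilon\ge w^{-O(1)}$ this is optimal, even with unlimited memory. After a warm-up whose length does not depend on $T$, the sketch uses $O(wd_t)$ words and $O(d_t)$ time per operation at step $t$, where $d_t=\log(\log t/\beta)$. A variant has constant expected update time and uses $O(wd_t^2)$ words. The same method continually publishes an explicit list of $\ell_2$ heavy hitters, also with optimal additive error.

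## 1 Introduction

Count-Min Sketch [9] and Count Sketch [8] answer frequency queries on a stream from a small table of hashed counters. Let $f_{a,t}$ be the frequency of item $a$ after $t$ arrivals, and let $F_{2,t}=\sum_a f_{a,t}^2$. At width $O(w)$, the two sketches have errors $t/w$ and $\sqrt{F_{2,t}/w}$, respectively.

If a sketch is published once, one round of noise makes it differentially private [23, 24]. Under *continual observation* it is published after each arrival, and privacy must cover the entire history. Epasto *et al.* [14] achieve this by placing a private continual counter in each cell and advancing all of them at each step.

Holland's $\mathsf{LazySketch}$ [17] advances one column per step. This removes $w$ from the update time but adds $w$ to the error. Pagh and Sejer [22] removed that trade-off by sampling the noise of a cell on demand in constant time. In all three approaches the additive error grows with the stream length $T$, and each cell stores a logarithmic number of noise values.

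### 1.1 Our Solution

Our main result (Theorems 3 and 4) is an $\varepsilon$-differentially private sketch, the $\mathsf{RelaySketch}$, which needs no bound on the stream length. For each item $a$, with probability at least $1-\beta$, at all times $t$,

$$
|\hat f_{a,t}-f_{a,t}|\le \min\Big\{\frac tw,\sqrt{\frac{F_{2,t}}w}\Big\}+O\Big(\frac{\log^2(w/\varepsilon)+\log(1/\beta)}{\varepsilon}\Big). \tag{1}
$$

The hard part is the beginning of the stream, where noise dominates the error. High confidence requires many rows, and dividing $\varepsilon$ among rows of continual counters inflates their noise. We therefore use the rows only as a filter, in which each bucket announces once that it has become heavy. An arrival that passes the filter is counted by a single private counter. The costs of confidence and of counting then add rather than multiply.

Later in the stream, the permitted error is at least $\sqrt{t/w}$. A lazy schedule that gradually slows down can then use independent noise, and no binary trees are needed.

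We prove the following.

- **Frequency estimation.** Bound (1) holds with the time and memory in Table 1. One sketch covers both the Count-Min and the Count Sketch guarantee of [17].
- **Heavy hitters.** An explicit list of $O(w)$ estimates can be accurate for all items of a universe $\mathcal U$ at all times. The term $\log(1/\beta)$ becomes $\log(|\mathcal U|/\beta)$, and the universe is never scanned (Theorem 5).
- **Optimality.** Both additive terms are tight for $w^{-O(1)}\le\varepsilon\le1/8$ and $\beta\le1/10$. The one in (1) remains tight under $(\varepsilon,\delta)$-privacy with small $\delta$ (Theorem 6).

| | Privacy | Additive error | Update time | Memory (words) |
|---|---|---|---|---|
| $\mathsf{LazySketch}$ [17] | $(\varepsilon,\delta)$ | $w+\frac1\varepsilon\log\frac Tw\log\frac T\beta\sqrt{\log\frac1\delta}$ | $\log\frac T\beta\log\frac Tw$ | $w\log\frac T\beta\log\frac Tw$ |
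| Pagh–Sejer [22] | $(\varepsilon,\delta)$ | $\frac1\varepsilon\log T\sqrt{\log\frac T\beta\log\frac1\delta}$ | $\log\frac T\beta$ | $w\log\frac T\beta\log T$ |
| $\mathsf{RelaySketch}$ | $\varepsilon$ | $\frac1\varepsilon(\log^2\frac w\varepsilon+\log\frac1\beta)$ | $\log\frac{\log T}\beta$ | $w\log\frac{\log T}\beta$ |
| Sampled variant | $\varepsilon$ | $\frac1\varepsilon(\log^2\frac w\varepsilon+\log\frac1\beta)$ | $1$ (expected) | $w\log^2\frac{\log T}\beta$ |
| Lower bound | $\varepsilon$ | $\frac1\varepsilon(\log^2 w+\log\frac1\beta)$ | any | any |

**Table 1.** Bounds up to constants, for one item at all times. The second row combines [22] with the analysis of [23] at depth $\log(T/\beta)$. Our time and memory entries apply after a warm-up of $(w\log(2/\beta)/\varepsilon)^{O(1)}$ arrivals. During the warm-up, $\log\frac{\log T}{\beta}$ is replaced by $\log\frac{w}{\varepsilon\beta}$, which is then the amortized update time of both variants, and the bounds hold in expectation.

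### 1.2 Paper Outline

Section 2 fixes the model and recalls two sketching tools. Section 3 builds our private counter. Section 4 uses it in a sketch for bounded streams, and Section 5 removes the bound and proves (1). Section 6 gives the lower bound, and Section 7 discusses prior work.

## 2 Preliminaries

A stream $x_1,x_2,\ldots$ of items from $\mathcal U$ is fixed in advance. Throughout, $w\ge2$ is an integer, $\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$. We write $\log$ for $\log_2$ and $\|\cdot\|$ for the Euclidean norm. $K$ is a sufficiently large absolute constant divisible by 8. Define

$$\rho_t=\min\{t/w,\sqrt{F_{2,t}/w}\}.$$

This is nondecreasing in $t$. Since $F_{2,t}\ge t$, we have $\sqrt{t/w}\le\rho_t$ for $t\ge w$, and $\sqrt{t/w}\le\rho_t+1$ for all $t$.

As in [17, 22], noise values are treated as real numbers. A word holds one such number or an integer of $O(\log(|\mathcal U|tw/(\varepsilon\beta)))$ bits. Arithmetic, rounding, exponentials, logarithms and uniform samples take constant time. Dictionaries use linear space and constant expected amortized time per operation.

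### 2.1 Privacy

Two streams are *neighboring* if they differ at one position.

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private under continual observation if, for all neighboring finite streams $X,X'$ and all measurable sets $S$ of output sequences,
$$\Pr[\mathcal M(X)\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]+\delta.$$
When $\delta=0$ we call it $\varepsilon$-differentially private.

We use composition, post-processing, group privacy and the Laplace mechanism [13]. The last says that adding independent $\mathrm{Lap}(\sigma/\varepsilon)$ noise to the coordinates of a vector of $\ell_1$-sensitivity $\sigma$ is $\varepsilon$-differentially private.

### 2.2 Linear Sketching

A *bucket function* with range $[W]$ is drawn from a universal family, so two distinct items collide with probability at most $1/W$. A *sign function* assigns 4-wise independent uniform signs to items. Both take constant space and evaluation time.

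A sign function $g$ satisfies $\mathbb E\langle g,v\rangle^2=\|v\|^2$ and $\mathbb E\langle g,v\rangle^4\le3\|v\|^4$ [1]. The following maximal inequality is due to Braverman *et al.* [4], up to the constant. We include a proof.

**Lemma 1.** If $0=v_0\le v_1\le\dots\le v_n$ coordinatewise, then $\mathbb E\max_t|\langle g,v_t\rangle|\le14\|v_n\|$.

*Proof.* Assume $\|v_n\|=1$. Monotonicity gives $\|v_t-v_s\|^2\le\|v_t\|^2-\|v_s\|^2$ for $s\le t$. For $j\ge-1$, let $\pi_j(t)$ be the least $s$ with $\lfloor2^j\|v_s\|^2\rfloor=\lfloor2^j\|v_t\|^2\rfloor$. Then $\pi_{-1}(t)=0$ and
$$v_t=\sum_{j\ge0}\big(v_{\pi_j(t)}-v_{\pi_{j-1}(t)}\big).$$
As $t$ varies, the $j$th summand takes at most $2^{j+1}$ values, each of squared norm at most $2^{1-j}$. By the fourth moment bound, their largest absolute inner product with $g$ has expectation at most $(2^{j+1}\cdot3\cdot4^{1-j})^{1/4}=(24\cdot2^{-j})^{1/4}$. These bounds sum to less than 14. ∎

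A *meter* of size $m$, with $8\mid m$, stores $\langle g_1,v\rangle,\ldots,\langle g_m,v\rangle$ for independent sign functions. Its *reading* $R(v)$ is the $(m/8)$th largest of their absolute values, and is computable in $O(m)$ time. Put $c=224$.

**Lemma 2.** A meter satisfies:

1. $|R(v)-R(v')|\le\|v-v'\|_1$.
2. $\Pr[R(v)<\|v\|/2]\le e^{-m/128}$.
3. For a sequence as in Lemma 1, $\Pr[\max_tR(v_t)>c\|v_n\|]\le e^{-m/128}$.

*Proof.* Each inner product changes by at most $\|v-v'\|_1$, which gives (1). By Paley–Zygmund, $\Pr[|\langle g,v\rangle|\ge\|v\|/2]\ge3/16$. By Lemma 1 and Markov's inequality, $\Pr[\max_t|\langle g,v_t\rangle|>c\|v_n\|]\le1/16$. Both $3/16$ and $1/16$ are at distance $1/16$ from $1/8$, so Hoeffding's inequality gives (2) and (3). ∎

## 3 The Alarm Counter

Following Dwork *et al.* [12], our counter cuts its input into intervals at privately chosen times and applies the binary mechanism to the intervals. We need two further properties. An idle counter must require no work, and the failure probability must enter the error additively.

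### 3.1 Alarms

An *alarm* is a form of the sparse vector technique [13] that uses one random number. It has a *slope* $\kappa>0$ and a *gap* $D>0$, and receives at most $N$ readings $s_1,s_2,\ldots$. It draws a threshold $Z>0$ with $\Pr[Z>z]=1/(1+z)$. It *rings*, once, at the first $t$ for which
$$A_t:=\sum_{i\le t}e^{\kappa(s_i-2D)}\ge Z.$$
We call the alarm *sound* if $Ne^{-\kappa D}<Z\le e^{\kappa D}$.

**Lemma 3.**

1. If every reading changes by at most $\sigma$, the probability of ringing at any given step, or of staying silent through it, changes by a factor of at most $e^{3\kappa\sigma}$.
2. An alarm is unsound with probability at most $2Ne^{-\kappa D}$. A sound alarm is silent while all its readings are at most $D$, and has rung once some reading is at least $3D$.

*Proof.* The two probabilities in (1) are
$$\frac{e^{\kappa(s_t-2D)}}{(1+A_{t-1})(1+A_t)}\qquad\text{and}\qquad\frac1{1+A_t}.$$
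Each has at most three factors, and each factor changes by at most $e^{\kappa\sigma}$.

For (2), use $\Pr[Z\le z]\le z$ and $\Pr[Z>z]\le1/z$. Readings of at most $D$ give $A_t\le Ne^{-\kappa D}$, and one reading of at least $3D$ gives $A_t\ge e^{\kappa D}$. ∎

While the reading is constant, $A_t$ is linear in $t$. We can therefore compute the prospective ringing step in constant time and file the alarm under that step in a dictionary of linked lists. An alarm needs work only when it is created, when its reading changes, and when it rings.

### 3.2 Trimmed Noise

Let $b\ge0$ and $H=b+1$. The binary mechanism [7, 11] gives each dyadic subinterval of $[2^b]$ an independent $\mathrm{Lap}(H/\varepsilon)$ variable. Let $z_j$ be the sum of the at most $H$ variables in the dyadic decomposition of $[1,j]$. We accept the vector $z$ with probability
$$\exp\big(-\varepsilon\max\{0,\|z\|_\infty-4H^2/\varepsilon\}\big),$$
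and otherwise draw again. Let $\mu_b$ be the law of the accepted vector, and let $\mathbf 1_{\ge j}$ be the indicator vector of the coordinates from $j$ onward.

**Lemma 4.** One can sample from $\mu_b$ in $O(2^b)$ words and expected time. For every measurable $S$, every $j$ and every $y\ge0$,
$$\mu_b(S\pm\mathbf 1_{\ge j})\le e^{2\varepsilon}\mu_b(S),\qquad \mu_b\big(\|z\|_\infty>(4H^2+y)/\varepsilon\big)\le2e^{-y}.$$

*Proof.* If $Y\sim\mathrm{Lap}(s)$, then $\mathbb Ee^{Y/(2s)}=4/3$. Before the acceptance step, therefore,
$$\Pr[\|z\|_\infty>4H^2/\varepsilon]\le2^{b}\cdot2(4/3)^He^{-2H}=\big(8/(3e^2)\big)^H<1/2.$$
So each draw is accepted with probability at least $1/2$. This gives the sampling cost and the tail bound.

Adding $\pm1$ to the $H$ variables whose intervals contain $j$ adds $\pm\mathbf 1_{\ge j}$ to $z$. This changes their joint density and the acceptance probability by a factor of at most $e^\varepsilon$ each. ∎

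Take independent $z^{(b)}\sim\mu_b$ and $\xi_b\sim\mathrm{Lap}(1/\varepsilon)$ for $b\ge0$, and define the noise sequence
$$\zeta_{2^b+i-1}=z^{(b)}_i+\xi_0+\dots+\xi_{b-1},\qquad i\in[2^b].$$
Each block is generated when first needed. The first $j$ terms thus cost $O(j)$ words and expected time.

### 3.3 The Counter

A *counter* with scale $\Delta$ and parameter $\varepsilon$ receives at most $N$ bits, and its output is initially zero. It runs an alarm of slope $\varepsilon$ and gap $\Delta$, whose reading is the number of ones received since the previous ring. At the $j$th ring, the output becomes the total number of ones so far plus $\zeta_j$. A fresh alarm starts at the next step.

For the analysis, regard $N$ thresholds and $\zeta_1,\ldots,\zeta_N$ as drawn in advance. The counter is *sound* if all $N$ alarms are sound and $|\zeta_j|\le\Delta$ for all $j\le N$. Put $\lambda=\lceil\log 2N\rceil$.

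**Lemma 5.**

1. The counter is $6\varepsilon$-differentially private with respect to a change of one bit.
2. If $\varepsilon\Delta\ge10\lambda^2$, it is unsound with probability at most $6N^2e^{-\varepsilon\Delta/6}$.
3. A sound counter that has received $n$ ones has rung at most $n/\Delta$ times, and its output lies in $[n-4\Delta,n+\Delta]$.

*Proof.* (1) The probability of a given sequence of ringing times is a product over the resulting intervals, including the last, unfinished one. Only the interval containing the changed bit is affected, and its factor changes by at most $e^{3\varepsilon}$.

Given the ringing times, the exact totals are either unchanged or shifted by $\pm\mathbf 1_{\ge j}$ for some $j$. If $j$ lies in block $b$, this shift is cancelled by shifting a suffix of $z^{(b)}$ and the variable $\xi_b$ by one. By Lemma 4 this costs a factor of at most $e^{2\varepsilon}e^\varepsilon$.

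(2) Some alarm is unsound with probability at most $2N^2e^{-\varepsilon\Delta}$. At most $\lambda$ blocks are involved, each with $H\le\lambda$. Let $y=\varepsilon\Delta/6$. For each block, $\|z^{(b)}\|_\infty>(4\lambda^2+y)/\varepsilon$ has probability at most $2e^{-y}$, and
$$\Pr\big[|\xi_0+\dots+\xi_{b-1}|>(\lambda+2y)/\varepsilon\big]\le2(4/3)^\lambda e^{-\lambda/2-y}\le2e^{-y}.$$
Outside these events, $|\zeta_j|\le(5\lambda^2+3y)/\varepsilon\le\Delta$. A union bound with $\lambda\le N^2$ gives the claim.

(3) By Lemma 3, each finished interval contains more than $\Delta$ ones, and the unfinished one contains fewer than $3\Delta$. The noise is at most $\Delta$ in absolute value. ∎

## 4 Filtered Frequency Estimation

In this section the stream has at most $N\ge w$ arrivals, which are *keys* from $[V]$.

### 4.1 The Filter Sketch

The $\mathsf{FilterSketch}$ works in epochs, and its error in an epoch is proportional to a scale $\Delta$. A *guard* ends the epoch when $\Delta$ becomes too small for the available memory. A *filter* ensures that only $O(w)$ keys reach their counters. We describe the algorithm with a counter for every key, and show in Theorem 2 how to avoid storing them. Set

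$$\varepsilon_0=\varepsilon/24,\qquad \ell=\lceil\log(2N/\beta)\rceil,\qquad r=8\lambda,\qquad m=K\lceil\ell/\lambda\rceil,\qquad W=Kw,$$
$$\Delta_0=\big\lceil(10\lambda^2+rm+6\ln V)/\varepsilon_0\big\rceil.$$

Then $8K\ell\le rm\le16K\ell$ and $\Delta_0=O(\varepsilon^{-1}(\log^2N+\log(V/\beta)))$. Only $r$ rows share the privacy budget, whatever the value of $\beta$. Higher confidence comes from larger meters, whose sensitivity does not grow with their size.

**Algorithm 1: The $\mathsf{FilterSketch}$.** Start with $B=0\in\mathbb R^V$. Epoch $k=0,1,\ldots$ has scale $\Delta=\Delta_k=2^k\Delta_0$. It begins with the following empty structures, using fresh randomness.

- *Guard.* A meter of size $rm$, with an alarm of slope $\varepsilon_0$ and gap $\sqrt w\Delta$.
- *Filter.* There are $r$ independent rows. Row $i$ has a bucket function $h_i:[V]\to[W]$ and $m$ sign functions. Each of its buckets has a meter using these sign functions, and an alarm of slope $\varepsilon_0/r$ and gap $\Delta$. A bucket is *open* once its alarm has rung.
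- *Counters.* Each key has a counter with scale $\Delta$ and parameter $\varepsilon_0$.

When key $x$ arrives:

1. Add $x$ to the guard's meter and to the meters of the buckets $(i,h_i(x))$. Every guard or bucket alarm that has not rung receives the current reading of its meter.
2. The arrival *passes* if at least $r/2$ of its buckets are open. The counter of $x$ receives 1 if it passes and 0 otherwise. All other counters receive 0.
3. If the guard has rung and the epoch has lasted at least $w\Delta$ steps, the epoch is complete. In that case add the counter outputs to $B$, reset to zero every entry of $B$ that is at most $6\Delta$, and begin the next epoch.
4. Release the nonzero entries of $\hat f=B+(\text{outputs of the current counters})$.

### 4.2 Properties

Privacy holds for every choice of the hash functions.

**Theorem 1 ($\mathsf{FilterSketch}$ Privacy).** Algorithm 1 is $\varepsilon$-differentially private.

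*Proof.* Fix the bucket and sign functions of all epochs, and consider streams that differ at step $l$. We reveal the execution in three parts.

First reveal the epoch boundaries. Their probability is a product with one factor per epoch, determined by the guard's readings in that epoch. Only the epoch containing $l$ is affected. Its readings change by at most 2, so its factor changes by at most $e^{6\varepsilon_0}$ by Lemma 3.

Next reveal the opening times of the buckets. Given the boundaries, these are independent, and again only one epoch is affected. In each row, either two buckets have readings that change by at most 1, or one has readings that change by at most 2. The total factor is at most $(e^{6\varepsilon_0/r})^r=e^{6\varepsilon_0}$.

Last, reveal the counter outputs. Given the first two parts, whether an arrival passes depends only on its key and its step. So at most two counters have different inputs, each in one bit. By Lemma 5 this contributes $e^{12\varepsilon_0}$.

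The releases are a function of the three parts, and $24\varepsilon_0=\varepsilon$. ∎

**Theorem 2 ($\mathsf{FilterSketch}$ Utility).** With probability at least $1-\beta$, every release has $O(w)$ nonzero entries and, for all $t\le N$ and $x\in[V]$,
$$|\hat f_{x,t}-f_{x,t}|=O\Big(\rho_t+\frac{\log^2N+\log(V/\beta)}\varepsilon\Big).$$
There is an implementation with exactly the same output distribution whose expected peak memory is $O(w\ell)$ words. Its first $t$ updates take $O((t+w)\ell)$ expected time, and a query takes $O(1)$ expected time.

*Proof.* **One epoch.** Condition on the execution before an epoch of scale $\Delta$. Let $u(\tau)$ be the frequency vector of the next $\tau$ arrivals. Let $\tau^*$ be the first $\tau\ge w\Delta$ with $\|u(\tau)\|\ge6\sqrt w\Delta$, or the number of remaining arrivals if there is no such $\tau$. Put $u=u(\tau^*)$. Neither $\tau^*$ nor $u$ depends on the randomness of this epoch.

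Either $\tau^*\le w\Delta$, or $\|u\|\le\|u(\tau^*-1)\|+1\le7\sqrt w\Delta$. In both cases,
$$\sum_x\min\{u_x^2,\Delta u_x\}\le49w\Delta^2. \tag{2}$$

Call $x$ *light* if $u_x\le\Delta/(2c)$. Imagine running the epoch's structures for exactly $\tau^*$ steps, and consider four events.

- **(E1)** The guard's alarm is sound, and its reading lies in $[\|u(\tau)\|/2,\ c\|u(\tau)\|]$ for every $\tau\le\tau^*$.
- **(E2)** All counters are sound.
- **(E3)** For every key with $u_x\ge6\Delta$, its $(6\Delta)$th arrival passes, and hence so do all later ones.
- **(E4)** No arrival of a light key passes.

By Lemmas 2 and 3, (E1) fails with probability at most $e^{-rm}+2Ne^{-rm/128}$. By Lemma 5 and the choice of $\Delta_0$, (E2) fails with probability at most $6VN^2e^{-\varepsilon_0\Delta/6}\le6N^2e^{-rm/6}$.

For (E3), note that a bucket alarm is unsound with probability at most $2Ne^{-\varepsilon_0\Delta/r}\le e^{-m}$. At the $(6\Delta)$th arrival of $x$, each of its buckets holds a vector of norm at least $6\Delta$. By Lemmas 2 and 3, such a bucket is still closed with probability at most $2e^{-m/128}$. The rows are independent, so the arrival fails to pass with probability at most
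$$2^r\big(2e^{-m/128}\big)^{r/2}\le e^{-rm/512}.$$
There are at most $N$ keys to consider. Since $rm\ge8K\ell$, one of (E1)–(E3) fails with probability at most $10N^2e^{-K\ell/64}\le\beta N^{-7}$.

For (E4), fix a light key $x$ and a row. If its bucket opens, then the alarm is unsound, or the event in Lemma 2(3) occurs, or the restriction of $u$ to the bucket has norm above $\Delta/c$. In the last case, the other keys $y$ in the bucket satisfy
$$\sum_y\min\{u_y^2,\Delta u_y\}>\frac{3\Delta^2}{4c^2}.$$
By (2), the left side has expectation at most $49\Delta^2/K$. So the bucket opens with probability at most $2e^{-m/128}+66c^2/K\le1/16$. Hence $x$ passes with probability at most $2^r16^{-r/2}=2^{-r}\le N^{-8}$. At most $N$ keys arrive, so (E4) fails with probability at most $N^{-7}$.

There are at most $N$ epochs. Thus (E1)–(E3) hold in all of them with probability at least $1-\beta$, and (E1)–(E4) hold in all of them with probability at least $1-2N^{-6}$.

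**Error.** Assume (E1)–(E3) in all epochs. By (E1), each epoch lasts at most its $\tau^*$ steps. Also, an epoch completed after $\tau$ steps has $\tau\ge w\Delta$ and $\|u(\tau)\|>\sqrt w\Delta/c$. If step $t$ lies in epoch $k\ge1$, applying this to epoch $k-1$ gives $\Delta_k\le2c\rho_t$.

Suppose $x$ has arrived $n$ times in an epoch of scale $\Delta$. By (E3) and Lemma 5(3), its counter's output lies in $[n-10\Delta,n+\Delta]$. Resetting an entry of $B$ lowers it by at most $6\Delta$, and the new value 0 is never an overestimate. The scales double, so induction over the epochs gives
$$-32\Delta_k\le\hat f_{x,t}-f_{x,t}\le2\Delta_k \tag{3}$$
for all steps $t$ of epoch $k$. As $\Delta_k\le\max\{\Delta_0,2c\rho_t\}$, the error bound follows.

**Size of the release.** Only keys with $u_x\ge\Delta$ ring. By (2) and Lemma 5(3), the counters ring at most $49w$ times per epoch in total.

Now suppose $B_x\ne0$ after epoch $k$. Then $B_x>6\Delta_k$, so by (3) the key $x$ has arrived more than $4\Delta_k$ times. Since $\sum_{i\ge0}2^{-i/2}<4$, in some epoch $j\le k$ it arrived more than $2^{-(k-j)/2}\Delta_k=2^{(k-j)/2}\Delta_j$ times. By (2), at most $49w\,2^{-(k-j)/2}$ keys do so in epoch $j$. Summing over $j$ shows that $B$ has at most $196w$ nonzero entries.

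**Implementation.** We keep $B$, the release and the stored counters in dictionaries. Let $z_0=Ne^{-\varepsilon_0\Delta}$. A counter whose first threshold exceeds $z_0$ cannot ring before it receives a one.

At the start of an epoch, we sample the set of keys whose first threshold is at most $z_0$. Each key belongs to it independently with probability $z_0/(1+z_0)$, so geometric skipping lists it in time proportional to one plus its size. We create these counters immediately, with thresholds conditioned to be at most $z_0$.

Any other counter is created when it first receives a one. Its threshold is conditioned to exceed $z_0$, and its sum $A$ is initialized to account for the zero readings so far. This reproduces the distribution of Algorithm 1 exactly.

The meters occupy $O(Wrm)=O(w\ell)$ words. An arrival changes meters of total size $2rm$ and the readings of $O(r)$ alarms, which takes $O(\ell)$ time.

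Suppose (E1)–(E4) hold in all epochs. By (E2), no counter is created at the start of an epoch. By (E4) and (2), at most $196c^2w$ counters are created during it, and they ring $O(w)$ times. The memory is then $O(w\ell)$, and all remaining work takes $O(w\ell)$ expected time per epoch. (The number of rejected noise draws is independent of the accepted values.) Each completed epoch has at least $w$ steps, which gives the time bound in this case.

It remains to bound the contribution of the other executions. Let $Y$ be the total number of counters created at the starts of epochs. Then $\mathbb EY\le VN^2e^{-\varepsilon_0\Delta_0}\le N^{-6}$. In every execution at most $N+Y$ counters are created, and each rings at most $N$ times. So the counters and $B$ cost $O(N(N+Y))$ words and expected time. The executions in which one of the events fails therefore add only $O(N^2\cdot N^{-6}+N\,\mathbb EY)=O(1)$ to the expectations. ∎

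## 5 Frequency Estimation on Unbounded Streams

Theorem 2 still depends on the stream length. We now give a cheaper sketch whose additive error is large but eventually falls below $\rho_t$. We then hand over from one sketch to the other.

### 5.1 The Slow Sketch

As in Holland's $\mathsf{LazySketch}$, arrivals accumulate in a hidden table $P$, whose cells are pushed in turn to a public table $O$. Here the pushes become less frequent over time, and each one adds independent noise.

**Algorithm 2: The $\mathsf{SlowSketch}$.** For a stream of at most $n$ arrivals, let $d$ be the least odd integer with $d\ge8\ln(\log(2n)/\beta)$. Choose a sampling rate $p\in\{1,1/d\}$. The tables $P$ and $O$ start at zero and have $d$ rows, $W=Kw/p$ columns and $M=dW$ cells each. Row $i$ has its own bucket function $h_i$ and sign function $g_i$. The push times are
$$\tau_1=1,\qquad\tau_{q+1}=\tau_q+\big\lceil\sqrt{\tau_q/w}\,/M\big\rceil.$$

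When $x_t$ arrives:

1. For each row $i$, independently with probability $p$, add $g_i(x_t)$ to $P[i][h_i(x_t)]$.
2. If $t=\tau_q$, take the cell numbered $q\bmod M$. Add its value in $P$, plus fresh $\mathrm{Lap}(2d/\varepsilon)$ noise, to its value in $O$. Reset its value in $P$ to zero.
3. Release $O$ and the hash functions. The estimate for $a$ is $\operatorname{median}_i\,g_i(a)\,O[i][h_i(a)]/p$.

**Lemma 6.** Algorithm 2 is $\varepsilon$-differentially private. For each item $a$, with probability at least $1-\beta$, for all $t\le n$,
$$|\hat f_{a,t}-f_{a,t}|=O(\rho_t+wd^4/\varepsilon^2).$$
It uses $O(wd/p)$ words. Queries and updates take $O(d)$ time in the worst case, and updates take $O(1+pd)$ time in expectation.

*Proof.* Fix the hash functions and the sampling decisions. An arrival enters at most one pushed value per row, so the vector of all pushed values has $\ell_1$-sensitivity at most $2d$. Privacy follows from the Laplace mechanism. The resource bounds follow by listing the sampled rows with geometric skipping.

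We need two facts about the schedule. First, at time $t$ all unpushed arrivals lie in the last $M\lceil\sqrt{t/w}/M\rceil\le M+\sqrt{t/w}$ steps. Second, $\tau_{q+1}\le2\tau_q$, so $\sqrt{\tau_{q+1}}-\sqrt{\tau_q}\ge1/(3M\sqrt w)$. Each cell is therefore pushed at most $1+3\sqrt{wt}\le4\sqrt{wt}$ times by time $t$.

Divide $[n]$ into at most $\log(2n)$ phases according to the value of $\lfloor\log(w\rho_t)\rfloor$. Fix a phase, with last step $s$, and a row, with functions $h$ and $g$. Let $\tilde f$ count the arrivals sampled by this row. For $t\le s$, let $t'$ be the time of the latest push of $a$'s cell, or 0 if there has been none. The error of the row at time $t$ is
$$
(f_{a,t'}-f_{a,t})+\Big(\frac{\tilde f_{a,t'}}p-f_{a,t'}\Big)+\frac{g(a)}p\sum_{\substack{x\ne a\\h(x)=h(a)}}g(x)\tilde f_{x,t'}+\frac{g(a)}p\,\nu_t,
$$
where $\nu_t$ is the noise accumulated in the cell. We bound each term for all $t\le s$ at once.

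*Delay.* The first term has absolute value at most $M+\sqrt{s/w}$.

*Sampling.* The second term is a martingale in $t'$ with variance at most $f_{a,s}/p\le w\rho_s/p$. By Kolmogorov's inequality, with probability at least $15/16$ its absolute value stays at most $4\sqrt{w\rho_s/p}\le2(\rho_s+w/p)$.

*Collisions.* Let $S$ consist of the $w$ most frequent items at time $s$. Every other item has frequency at most $s/w$, so
$$\sum_{x\notin S}f_{x,s}^2\le\min\{s^2/w,F_{2,s}\}=w\rho_s^2.$$
With probability at least $1-w/W\ge15/16$, no item of $S\setminus\{a\}$ collides with $a$. For the remaining colliding items, the expected value of $\sum_x(\tilde f_{x,s}/p)^2$ is at most
$$(w\rho_s^2+s/p)/W\le\rho_s^2+s/w.$$
Apply Lemma 1 given $h$ and the sampling, then Jensen's and Markov's inequalities. With probability at least $15/16$, these items contribute at most $c\sqrt{\rho_s^2+s/w}$ at all times up to $s$.

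*Noise.* The variable $\nu_s$ is a sum of at most $4\sqrt{ws}$ independent terms of variance $8d^2/\varepsilon^2$. By Kolmogorov's inequality, with probability at least $15/16$, the last term is always
$$O\Big((s/w)^{1/4}\cdot\frac{d\sqrt w}{p\varepsilon}\Big)=O\Big(\sqrt{s/w}+\frac{wd^2}{p^2\varepsilon^2}\Big).$$

Within the phase, $\rho_s\le2\rho_t$. Also $\sqrt{s/w}\le\rho_s+1$, $1/p\le d$ and $M\le Kwd^2$. So with probability at least $3/4$, the row meets the claimed bound throughout the phase. The rows are independent, so by Hoeffding's inequality the median fails in the phase with probability at most $e^{-d/8}\le\beta/\log(2n)$. A union bound over the phases completes the proof. ∎

### 5.2 The Relay Sketch

A prefix of length $\sqrt{t/w}$ can be ignored at time $t$. This lets us replace a sketch by one that was started later.

**Algorithm 3: The $\mathsf{RelaySketch}$.** Let
$$L=\log(2/\beta),\qquad T_0=\lceil(wL/\varepsilon)^5\rceil,\qquad T_{j+1}=T_j^3,\qquad N=T_1.$$

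- **Stage 0.** Draw a public bucket function $\varphi:\mathcal U\to[V]$ with $V=\lceil4N^2/\beta\rceil$. Run Algorithm 1 on $\varphi(x_1),\ldots,\varphi(x_N)$ with parameters $\varepsilon/2$ and $\beta/4$. For $t\le N$, the estimate for $a$ is its estimate for $\varphi(a)$.
- **Stage $j\ge1$.** Run Algorithm 2 on the arrivals in $(T_{j-1},T_{j+1}]$, with $n=T_{j+1}$ and parameters $\varepsilon/2$ and $\beta/2^{j+1}$. It supplies the estimates for $t\in(T_j,T_{j+1}]$.

A stage is discarded when it ends. The basic variant uses $p=1$, and the *sampled* variant uses $p=1/d$.

### 5.3 Properties

**Theorem 3 ($\mathsf{RelaySketch}$ Privacy).** Algorithm 3 is $\varepsilon$-differentially private.

*Proof.* The stages use independent randomness and read fixed intervals of the stream. Each arrival is read by at most two stages. Each stage is $(\varepsilon/2)$-differentially private by Theorem 1 or Lemma 6. ∎

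**Theorem 4 ($\mathsf{RelaySketch}$ Utility).** Run Algorithm 3 with a suitable constant multiple of $w$ in place of $w$. For every stream and every $a\in\mathcal U$, with probability at least $1-\beta$, for all $t\ge1$,
$$|\hat f_{a,t}-f_{a,t}|\le\min\Big\{\frac tw,\sqrt{\frac{F_{2,t}}w}\Big\}+\gamma,\qquad\gamma=O\Big(\frac{\log^2(w/\varepsilon)+\log(1/\beta)}\varepsilon\Big).$$
Put $\Lambda=\log(w/(\varepsilon\beta))$ and $d_t=\log(\log t/\beta)$. The resources are as follows.

- For $t\le N=(w\log(2/\beta)/\varepsilon)^{O(1)}$, the expected peak memory is $O(w\Lambda)$ words. After $O(w\Lambda)$ expected set-up time, updates take $O(\Lambda)$ expected amortized time and queries take $O(1)$ expected time.
- For $t>N$, the memory is $O(wd_t)$ words, and updates and queries take $O(d_t)$ time, all in the worst case.
- In the sampled variant, updates for $t>N$ take $O(1)$ expected time, and the two memory bounds become $O(w\Lambda^2)$ and $O(wd_t^2)$.

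*Proof.* It suffices to prove error $O(\rho_t)+\gamma$, because multiplying $w$ by $C^2$ divides $\rho_t$ by at least $C$.

With probability at least $1-\beta/4$, the function $\varphi$ is injective on $\{a,x_1,\ldots,x_N\}$. It then preserves $f_{a,t}$ and $F_{2,t}$ for $t\le N$. We have
$$\log N=O(\log(w/\varepsilon)+\log L),\qquad\log^2L=O(L),\qquad\log V=O(\log N+L).$$
So Theorem 2 gives the error bound for stage 0, and it gives the resource bounds with $\ell=O(\Lambda)$.

Now take $j\ge1$. Since $\log T_{j+1}=9\log T_{j-1}$ and $2^j\le\log T_{j-1}$, the depth of stage $j$ is
$$d=O\big(\log(\log T_{j-1}/\beta)\big)=O(L\log\log T_{j-1}).$$
As $wL^4/\varepsilon^2\le T_0^{4/5}$, the additive term $wd^4/\varepsilon^2$ of Lemma 6 is $O(T_{j-1})$. The stage misses at most $T_{j-1}$ copies of $a$, and the value of $\rho$ for its own input is at most $\rho_t$. Its error is therefore $O(\rho_t+T_{j-1})$. It is used only for $t>T_{j-1}^3$, where
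$$\rho_t\ge\sqrt{t/w}\ge T_{j-1}.$$
So its error is $O(\rho_t)$. The failure probabilities sum to at most $\beta/4+\beta/4+\sum_{j\ge1}\beta/2^{j+1}=\beta$.

At most two stages read any arrival. A stage $j\ge1$ that is running at time $t$ has $T_{j-1}<t$, and hence depth $O(d_t)$. Stage 1 also has depth $O(\Lambda)$. The tables of stage $j$ have $O(T_{j-1})$ cells, so they can be initialized during the $\lfloor T_{j-1}/2\rfloor$ steps before it starts, at constant cost per step. The resource bounds now follow from Lemma 6. ∎

Taking $w=\lceil\eta^{-2}\rceil$ gives error $\eta\sqrt{F_{2,t}}+\gamma$. Taking $w=\lceil2/\eta\rceil$ and adding $t/w$ to the estimate gives $-\gamma\le\hat f_{a,t}-f_{a,t}\le\eta t+\gamma$. These are the two guarantees of [17], without the additive $w$ and with a noise term that depends on neither $T$ nor $\delta$.

Using the filter in every stage gives an explicit list.

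**Theorem 5 (Heavy Hitters).** There is an $\varepsilon$-differentially private mechanism that maintains a list of items and estimates, with unlisted items estimated as zero. With probability at least $1-\beta$, the list always has $O(w)$ entries and, for all $t\ge1$ and all $a\in\mathcal U$,
$$|\hat f_{a,t}-f_{a,t}|\le\rho_t+O\Big(\frac{\log^2(w/\varepsilon)+\log(|\mathcal U|/\beta)}\varepsilon\Big).$$
At time $t$, the expected memory is $O(w\log\frac{tw}{\varepsilon\beta})$ words. After $O(w\Lambda)$ expected set-up time, the expected amortized update time is $O(\log\frac{tw}{\varepsilon\beta})$.

*Proof.* Keep the intervals of Algorithm 3. In every stage $j\ge0$, run Algorithm 1 directly on $\mathcal U$, with length bound $T_{j+1}$ and parameters $\varepsilon/2$ and $\beta/2^{j+1}$. Privacy follows as in Theorem 3, and Theorem 2 covers stage 0.

For $j\ge1$, Theorem 2 and the missed prefix give error
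$$O\big(\rho_t+T_{j-1}+\varepsilon^{-1}(\log^2T_{j-1}+\log(|\mathcal U|/\beta))\big).$$
Since $1/\varepsilon\le T_0^{1/5}$, we have $\varepsilon^{-1}\log^2T_{j-1}=O(T_{j-1})$. Also $T_{j-1}\le\rho_t$ whenever the stage is used. While it runs, its parameter $\ell$ is $O(\log(t/\beta))$, and its set-up is amortized over the $w$ preceding steps. Rescaling $w$ completes the proof. ∎

## 6 A Lower Bound

We use the following special case of Theorem 1 of Harrison and Leeman [16]. The pure case was obtained concurrently by Bairaktari, Dahl and Larsen [2].

**Fact 1.** There are constants $c_0,C_0>0$ such that the following holds for $0<\varepsilon\le1$, $n\varepsilon\ge C_0$ and $\delta\le1/n$. Every $(\varepsilon,\delta)$-differentially private mechanism for the prefix sums of $x\in\{0,1\}^n$ has expected $\ell_\infty$ error at least $c_0\ln^2(n\varepsilon)/\varepsilon$ on some input. This holds even if the mechanism sees all of $x$ in advance.

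**Theorem 6.** Let $w\ge4$ be real, $|\mathcal U|\ge2$, $\varepsilon\le1/8$, $\beta\le1/10$ and $\delta\le\frac\varepsilon4\min\{\beta,1/w\}$. Suppose an $(\varepsilon,\delta)$-differentially private mechanism has, for each stream and item, error at most $t/w+\alpha$ at all times $t$ with probability at least $1-\beta$. Then
$$\alpha=\Omega\big((\log^2w+\log(1/\beta))/\varepsilon\big).$$
If $\delta=0$ and the guarantee holds for all items simultaneously, then also $\alpha=\Omega(\log|\mathcal U|/\varepsilon)$.

*Proof.* Let $t=\lfloor4\alpha\rfloor+1$, so that $t/w+\alpha<t/2$. The event $\hat f_{a,t}>t/2$ has probability at least $1-\beta$ on $t$ copies of $a$, and at most $\beta$ on $t$ copies of another item. Group privacy gives
$$1-\beta\le e^{\varepsilon t}(\beta+\delta/\varepsilon)\le2\beta e^{\varepsilon t}.$$
Hence $t\ge\ln(1/\beta)/(2\varepsilon)>2$, and $\alpha=\Omega(\log(1/\beta)/\varepsilon)$. This also proves the first claim when $w$ is bounded by a constant.

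For larger $w$, put $n=\lfloor w/\varepsilon\rfloor$ and encode bits by two items. We obtain a prefix-sum mechanism $\mathcal M$ whose $\ell_\infty$ error $\mathrm{err}(x,\mathcal M(x))$ is at most $\alpha'=\alpha+1/\varepsilon$ with probability at least $1/2$. To control the expected error, define the measure
$$Q_x(S)=\mathbb E\Big[\mathbf 1_{\mathcal M(x)\in S}\;e^{-\varepsilon\max\{0,\ \mathrm{err}(x,\mathcal M(x))-\alpha'\}}\Big].$$
Its total mass is at least $1/2$.

For a fixed output, $\mathrm{err}$ changes by at most one between neighbors $x,x'$. Therefore
$$Q_x(S)\le e^\varepsilon\big(e^\varepsilon Q_{x'}(S)+\delta\big)\le e^{2\varepsilon}Q_{x'}(S)+2\delta.$$
In particular, the total masses of $Q_x$ and $Q_{x'}$ are within a factor $e^{2\varepsilon}+4\delta\le e^{3\varepsilon}$. The normalized measures thus form a $(5\varepsilon,4\delta)$-differentially private mechanism.

Its error exceeds $\alpha'+y$ with probability at most $2e^{-\varepsilon y}$, so its expected error is at most $\alpha+3/\varepsilon$. Since $5\varepsilon\le1$, $4\delta\le1/n$ and $5n\varepsilon\ge w$, Fact 1 gives
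$$\alpha+3/\varepsilon\ge c_0\ln^2w/(5\varepsilon).$$
For $w$ above an absolute constant, this yields $\alpha=\Omega(\log^2w/\varepsilon)$.

For the last claim, take $t$ as before. The events "$a$ is the only item with estimate above $t/2$ at time $t$" are disjoint as $a$ varies. Each has probability at least $1/2$ on $t$ copies of $a$, and hence at least $e^{-\varepsilon t}/2$ on any fixed stream of length $t$. So $|\mathcal U|\le2e^{\varepsilon t}$. Together with $\alpha=\Omega(1/\varepsilon)$, this proves the claim. ∎

Since $\sqrt{F_{2,t}/w}\le t/\sqrt w$, applying Theorem 6 with $\sqrt w$ in place of $w$ gives the same lower bound for the $\ell_2$ guarantee alone.

## 7 Prior Work

The closest results are the continual sketches of Epasto *et al.* [14], Holland [17], and Pagh and Sejer [22]. Epasto *et al.* already obtain pure privacy and $\ell_2$ heavy hitters, with additive error and memory overhead polylogarithmic in $T$. A revised version of [17] adds a Count-Min heavy hitter algorithm under approximate privacy. Chan *et al.* [6] monitor $\ell_1$ heavy hitters through Misra–Gries summaries, and Blocki *et al.* [3] study private $\ell_2$ heavy hitters in sliding windows.

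The method of Pagh and Sejer applies to every linear sketch and supports deletions, whereas ours relies on insertions only. Gaussian noise can also give smaller error on short streams when $\delta$ is large. Whenever $T\ge w/\varepsilon$ and $\delta\le\min\{\beta,\varepsilon/w\}$, our additive term is at most a constant times theirs in Table 1, and the ratio tends to zero as $T$ grows.

Several of our ingredients have known sources. Placing hashed rows in front of per-item counters is the multistage filter of Estan and Varghese [15], and discarding small entries between epochs resembles lossy counting [21]. Meters are AMS sketches [1], and the use of chaining to track them over time is due to Braverman *et al.* [4, 5]. The hidden table and its cyclic pushes come from [17], and sampling the rows of a Count Sketch appears in [18, 20].

On the privacy side, the counter builds on private partitions [12] and on the binary mechanism with doubling blocks [7, 11]. The acceptance step in Sections 3.2 and 6 is related to the exponential mechanism and to private selection [19]. Sampling the few empty counters that become active follows Cormode *et al.* [10].

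## 8 Conclusion

On insertion-only streams, private frequency estimation with the Count Sketch guarantee needs no additive error that grows with the stream length. For $w^{-O(1)}\le\varepsilon\le1/8$ and $\beta\le1/10$, the optimal additive error is $\Theta(\varepsilon^{-1}(\log^2w+\log(1/\beta)))$. It is attained with time and memory that depend only doubly logarithmically on the length.

Two gaps remain. When $\varepsilon$ is superpolynomially small in $w$, our upper bound has a term $\varepsilon^{-1}\log^2(1/\varepsilon)$ that the lower bound does not match. During the warm-up, our resource bounds hold in expectation rather than in the worst case. We have not optimized the constants or evaluated the sketch experimentally.
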